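\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\UP}{\mathrm{UP}}
\newcommand{\Loop}{\mathrm{Loop}}
\newcommand{\Lasso}{\mathrm{Lasso}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\Pay}{\mathrm{Pay}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\title{First-Cycle Games in Loop Semantics\\ Are Positional or PSPACE-Hard}
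\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-cycle game stops when a vertex is visited for the second time. In the \emph{loop semantics} the labels of the cycle decide the winner, and in the \emph{lasso semantics} the labels of the whole play do. We prove a dichotomy for the loop semantics that covers every objective, without any assumption of regularity, symmetry or computability. Suppose that, on words of length at least two, the objective is closed under cyclic permutations and the words of each player are closed under concatenation. Then its games are positionally determined, and they can be solved in $\Sigma_2^p\cap\Pi_2^p$ with an oracle for the objective. For every other objective positional determinacy fails and solving the games is $\PSPACE$-hard. Hardness is under polynomial-time Turing reductions, and under many-one reductions if the objective is in $\PTIME$. Over a finite set of labels, it follows that a regular objective gives $\PSPACE$-complete games unless it is a parity objective on words of length at least two. For the lasso semantics we prove a dichotomy between $\PTIME$ and $\PSPACE$-hardness for objectives over finitely many labels that are invariant under cyclic permutations and powers. For arbitrary objectives the lasso semantics has games of intermediate complexity, unless $\Sigma_2^p=\PSPACE$.
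\end{abstract}

\section{Introduction}

Parity and mean-payoff games last forever, yet their winner can be read off the first cycle of a play. Ehrenfeucht and Mycielski~\cite{EM} used this finite game to prove that mean-payoff games are positionally determined, and Bj\"orklund, Sandberg and Vorobyov~\cite{BSV} took it up to treat both objectives together. Positional determinacy is also what places these games in $\NP\cap\coNP$, although a game of linear length may in general be $\PSPACE$-complete.

Aminof and Rubin~\cite{AR} allowed an arbitrary property of the first cycle as the objective. They showed that three closure properties suffice for positional determinacy, and that one particular objective, which encodes generalised geography, is $\PSPACE$-complete. The journal version of their paper also characterises positional determinacy by a condition on games: in every arena, resetting the history at a vertex must preserve the winner. Recently, \.Zyndul~\cite{Z} proved $\PSPACE$-completeness for the objectives asking for a length divisible by $k$. The same paper introduced the \emph{lasso semantics}, which evaluates the whole play, as opposed to the original \emph{loop semantics}. Under the new semantics parity games are in $\PTIME$, while mean-payoff games are $\PSPACE$-complete.

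These hardness results concern individual objectives. They leave open whether some objective has easy games for a reason other than positional determinacy. For paths chosen by a single player, the tractable regular constraints form a rich class~\cite{BBG}, so one might expect many such objectives. In this paper we show that the loop semantics has none.

\textbf{Our results.} Call an objective \emph{closed} if it has the three properties of Aminof and Rubin: it is closed under cyclic permutations, and both it and its complement are closed under concatenation. Call it \emph{almost closed} if this holds on words of length at least two.

For the \textbf{loop semantics} we prove that \emph{every} objective that is not almost closed has $\PSPACE$-hard games (Theorem~\ref{thm:main}). Almost closed objectives are positionally determined, and no others are. Among objectives with a polynomial-time membership test there is therefore a gap: the games are in $\Sigma_2^p\cap\Pi_2^p$ if they are positionally determined, and $\PSPACE$-complete if they are not. A corresponding statement holds for payoff functions (Corollary~\ref{cor:payoff}). The proof turns any failure of a closure property into a small arena, called a switch, that lets the rest of the game test whether a vertex has been visited.

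Next, we treat \textbf{regular and commutative objectives} over finitely many labels. For regular objectives, and for commutative ones with a polynomial-time membership test, the gap widens to $\PTIME$ against $\PSPACE$-complete. The regular objectives on the easy side are the parity objectives, with arbitrary changes on one-letter words (Theorem~\ref{thm:regular}).

Finally, for the \textbf{lasso semantics} we classify the objectives over finitely many labels that are invariant under cyclic permutations and powers (Theorem~\ref{thm:lasso}). This class contains the finite version of every prefix-independent objective. In particular, over finitely many labels, every closed objective other than parity has $\PSPACE$-hard lasso games, just as mean payoff does.

\textbf{Limits.} Section~\ref{sec:limits} shows that two natural strengthenings fail. If infinitely many labels are allowed, the bound $\Sigma_2^p\cap\Pi_2^p$ cannot be lowered to $\NP\cap\coNP$ unless $\UP\subseteq\coNP$. And the gap does not extend to all objectives in the lasso semantics, unless $\Sigma_2^p=\PSPACE$. Our classification concerns two-player games. It does not settle the one-player problem, recalled in~\cite{Z}, of finding a simple directed cycle of length divisible by a fixed $k\geq3$.

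\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Let $C$ be a set of \emph{labels}, encoded as binary strings. It may be infinite unless we say otherwise. The words $uw$ and $wu$ are \emph{rotations} of each other. The players are Eve and Adam, and $\bar p$ is the opponent of player $p$. An \emph{objective} is a set $\Omega\subseteq C^+$. For $w\in C^+$ we let $\win(w)$ be Eve if $w\in\Omega$ and Adam otherwise, and we say that this player \emph{wins} $w$.

An \emph{arena} has a finite set $V$ of vertices, each belonging to one of the players, a finite set of edges $E\subseteq V\times C\times V$, and an initial vertex. Every vertex has an outgoing edge. A token is placed on the initial vertex, and in each round the owner of its current vertex moves it along an edge. The play stops when the token reaches a vertex for the second time. The part of the play between the two visits is its \emph{loop}. The \emph{loop game} is won by the player who wins the word on the loop, read from the repeated vertex. The \emph{lasso game} is won by the player who wins the word on the whole play.

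A \emph{position} is an initial part of a play. By backward induction, from every position exactly one player has a winning strategy. A strategy is \emph{positional} if it prescribes one fixed edge at each vertex of its player. An objective is \emph{positional} if, in every loop game with this objective, the winner has a positional winning strategy.

In constructions we label edges by non-empty words. Such an edge stands for a path through fresh vertices, each with one incoming and one outgoing edge. We never start a play at a fresh vertex, so a fresh vertex is never the first to be repeated.

\begin{question}[$\Loop(\Omega)$ and $\Lasso(\Omega)$]
Given an arena, does Eve win the loop game, respectively the lasso game, with the fixed objective $\Omega$?
\end{question}

If $\Omega\in\PTIME$, a depth-first search of the game tree puts both problems in $\PSPACE$~\cite{AR,Z}. For arbitrary $\Omega$, hardness refers to polynomial-time Turing reductions. Our reductions have a simple form: they test some words for membership in $\Omega$ and then output one arena. In either semantics, testing $w\in\Omega$ amounts to solving the game on a single cycle labelled $w$. If $\Omega\in\PTIME$, the tests need no oracle and the reductions are many-one.

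\begin{definition}[Closed objectives]
An objective is \emph{closed} if the following hold for all $u,w\in C^+$:
\begin{itemize}
\item[(C1)] $\win(uw)=\win(wu)$;
\item[(C2)] if $\win(u)=\win(w)$, then $\win(uw)=\win(u)$.
\end{itemize}
It is \emph{almost closed} if (C1) holds for all $u,w\in C^+$ and (C2) holds whenever $|u|,|w|\geq2$.
\end{definition}

We use the following known result.

\begin{theorem}[Aminof and Rubin~\cite{AR}]\label{thm:AR}
Every closed objective is positional.
\end{theorem}

This is Corollary~3 in the preliminary version of~\cite{AR}, where arenas have no parallel edges. For our arenas it follows from Kozachinskiy~\cite[Proposition~4]{K}, who builds on Gimbert and Zielonka~\cite{GZ}. Over the finitely many labels of an arena, a closed objective has the form $\{w\mid w^\omega\in W\}$, where $W\subseteq C^\omega$ is prefix-independent and positional for both players on finite arenas. A positional winning strategy in the infinite game for $W$ allows no reachable cycle won by the opponent, so it also wins the loop game.

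Following~\cite{CN,Z}, an objective over a finite set $C$ is a \emph{generalised parity objective} if there is a map $h:C\to\mathbb N$ such that Eve wins a word exactly when the largest value of $h$ on its letters is even. Such objectives are closed.

\section{Loop Semantics}\label{sec:loop}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\Omega\subseteq C^+$ be any objective.
\begin{enumerate}
\item If $\Omega$ is almost closed, then it is positional, and $\Loop(\Omega)$ is in $\Sigma_2^p\cap\Pi_2^p$ relative to an oracle for $\Omega$.
\item Otherwise $\Loop(\Omega)$ is $\PSPACE$-hard. Moreover, each player wins some loop game with objective $\Omega$ in which that player has no positional winning strategy.
\end{enumerate}
If $\Omega\in\PTIME$, then $\Loop(\Omega)$ is in $\Sigma_2^p\cap\Pi_2^p$ in the first case and $\PSPACE$-complete under many-one reductions in the second.
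\end{theorem}

Thus a pair of words is enough to prove $\PSPACE$-hardness. For the mod-$k$ objective with $k\geq2$, Adam wins $a^{k+1}$ and $a^{2k-1}$ but not their concatenation, which gives the loop result of~\cite[Section~5]{Z}. If Eve wants the loop to contain both $a$ and $b$, take $aa$ and $bb$. Even the objective ``the loop has at least three edges'' is $\PSPACE$-complete, because Adam wins $aa$ but not $aaaa$.

\subsection{Almost closed objectives}

One-letter words are exceptional because a self-loop lies on no other simple cycle. Changing the objective on these words is all that separates almost closed objectives from closed ones.

\begin{lemma}\label{lem:repair}
If $\Omega$ is almost closed, then $\Omega^\circ=\{w\in C^+\mid ww\in\Omega\}$ is closed and agrees with $\Omega$ on all words of length at least two.
\end{lemma}

\begin{proof}
Throughout, $\win$ refers to $\Omega$. If $|w|\geq2$, then $\win(ww)=\win(w)$ by (C2). This proves the agreement. It also proves (C1) for $\Omega^\circ$, since (C1) concerns only words of length at least two.

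For (C2), let $u,w\in C^+$ satisfy $\win(uu)=\win(ww)=p$. We must show that $\win(uw)=p$. If not, then $\bar p$ wins $uw$ and $wu$, and hence $uwwu$. But $p$ wins $uuww$, which is a rotation of $uwwu$. This contradicts (C1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Extend $\Omega^\circ$ to two new labels $\top$ and $\bot$. Eve wins the words containing $\top$, and Adam wins the words containing $\bot$ but not $\top$. The extended objective is still closed.

Given an arena, relabel each self-loop $(v,c,v)$ by $\top$ if $c\in\Omega$ and by $\bot$ otherwise. By Lemma~\ref{lem:repair}, every possible loop has the same winner in the new game as in the old one. Theorem~\ref{thm:AR} now gives the winner a positional winning strategy.

Let $\sigma$ and $\tau$ range over positional strategies of Eve and Adam, and let $R(\sigma,\tau)$ say that Eve wins the play they produce. This can be checked in polynomial time with one query to $\Omega$. Since $\Omega$ is positional, each of the statements $\exists\sigma\,\forall\tau\,R(\sigma,\tau)$ and $\forall\tau\,\exists\sigma\,R(\sigma,\tau)$ holds exactly when Eve wins the game.
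\end{proof}

\subsection{Switches}

Our gadget is an arena in which a player loses when the play starts at a vertex $s$, but wins when it starts one edge earlier. It is a concrete failure of the reset condition of~\cite{AR}.

\begin{definition}[Switch]
A \emph{switch for player $p$} is an arena $K$, without a fixed initial vertex, together with an edge $e\xrightarrow{\alpha}s$ of $K$, where $\alpha\in C^+$, such that:
\begin{itemize}
\item $s$ belongs to $p$ and $e$ belongs to $\bar p$;
\item $p$ wins the loop game on $K$ from $e$, and $\bar p$ wins it from $s$.
\end{itemize}
The word $\alpha$ is the \emph{key} of the switch.
\end{definition}

\begin{lemma}\label{lem:switch}
Let $u,w\in C^+$.
\begin{enumerate}
\item If $\win(uw)\neq\win(wu)$, then both players have a switch.
\item Suppose that (C1) holds for all words, that $|u|,|w|\geq2$, and that $p$ wins $u$ and $w$ but not $uw$. Then $p$ has a switch whose key is a suffix of $w$.
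\end{enumerate}
\end{lemma}

\begin{proof}
Both arenas are drawn in Figure~\ref{fig:switch}.

For part 1, fix a player $p$ and name the two words $\alpha$ and $\beta$ so that $p$ wins $\alpha\beta$. Then $\bar p$ wins $\beta\alpha$, and the cycle $e\xrightarrow{\alpha}s\xrightarrow{\beta}e$ is a switch for $p$.

For part 2, write $u=u_1u_2$ and $w=w_1w_2$ with all four factors non-empty. The arena is a ring on four vertices that can be traversed in both directions:
\[
s\xrightarrow{u_1}t\xrightarrow{u_2}t'\xrightarrow{w_1}e\xrightarrow{w_2}s,
\qquad
s\xrightarrow{w_1}e\xrightarrow{w_2}t'\xrightarrow{u_1}t\xrightarrow{u_2}s.
\]
The vertex $s$ belongs to $p$, and the other three belong to $\bar p$. The key is $w_2$.

There are six simple cycles. Four \emph{short} cycles run between neighbouring vertices. They carry rotations of $u$ or $w$, so $p$ wins them. Two \emph{long} cycles go around the ring. They carry rotations of $uw$, so $\bar p$ wins them.

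If the play starts at $s$, then $p$ picks a direction and $\bar p$ keeps to it, which closes a long cycle. If the play starts at $e$, let $p$ send the token from $s$ back to the neighbour it came from. A long cycle starting at $e$ would have to pass through $s$ without turning back. Hence the loop is short and $p$ wins.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  circ/.style={circle,draw,minimum size=7mm,inner sep=0pt},
  sqr/.style={rectangle,draw,minimum size=7mm,inner sep=0pt},
  arr/.style={->,>=stealth},auto,font=\small]
\node[sqr] (s0) at (0,1.1) {$s$};
\node[circ] (e0) at (2.5,1.1) {$e$};
\draw[arr] (s0) to[bend left=20] node {$\beta$} (e0);
\draw[arr,very thick] (e0) to[bend left=20] node {$\alpha$} (s0);

\node[sqr] (s) at (6,0) {$s$};
\node[circ] (t) at (6,2.2) {$t$};
\node[circ] (tt) at (9,2.2) {$t'$};
\node[circ] (e) at (9,0) {$e$};
\draw[arr] (s) to[bend left=14] node {$u_1$} (t);
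\draw[arr] (t) to[bend left=14] node {$u_2$} (s);
\draw[arr] (t) to[bend left=12] node {$u_2$} (tt);
\draw[arr] (tt) to[bend left=12] node {$u_1$} (t);
\draw[arr] (tt) to[bend left=14] node {$w_1$} (e);
\draw[arr] (e) to[bend left=14] node {$w_2$} (tt);
\draw[arr,very thick] (e) to[bend left=12] node {$w_2$} (s);
\draw[arr] (s) to[bend left=12] node {$w_1$} (e);
\end{tikzpicture}
\caption{Switches for $p$ obtained from a failure of (C1), on the left, and of (C2), on the right. Player $p$ owns the squares. The thick edge carries the key.}
\label{fig:switch}
\end{figure}

The reduction will also close loops whose length grows with the input, and an arbitrary objective may assign these to either player. The next lemma deals with this. If both players have switches, we choose the gadget after seeing who wins the long loop. If only one player has a switch, the absence of the other tells us who wins it.

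\begin{lemma}\label{lem:choice}
Suppose that $\Omega$ is not almost closed. Then there are a word $z$ and a set $\mathcal K$ of at most two switches with the following property. For every $J\geq1$ there is a factorisation $z=\lambda\rho$ into non-empty words such that, for $q=\win((\rho\lambda)^J)$, one of the following holds:
\begin{itemize}
\item[(i)] $\win(z^J)=\bar q$;
\item[(ii)] $\mathcal K$ contains a switch for $\bar q$ whose key is a suffix of $\lambda$.
\end{itemize}
Given $J$, the factorisation, the case and the switch can be found with at most two membership tests on words of length $J|z|$.
\end{lemma}

\begin{proof}
Suppose first that both players have switches. Put one for each player in $\mathcal K$, let $\alpha_\exists$ and $\alpha_\forall$ be their keys, and let $z=(\alpha_\exists\alpha_\forall)^2$. Given $J$, let $p$ be the player who loses $z^J$. Let $\lambda=\alpha_\exists$ if $p$ is Eve and $\lambda=\alpha_\exists\alpha_\forall$ if $p$ is Adam, and let $\rho$ be the rest of $z$. The key of the switch for $p$ is a suffix of $\lambda$. If $q=p$, then (i) holds. If $q=\bar p$, then (ii) holds.

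Now suppose that at most one player has a switch. By Lemma~\ref{lem:switch}(1), condition (C1) holds. As $\Omega$ is not almost closed, some player $p$ wins two words $u,w$ of length at least two and loses $uw$. Let $\mathcal K$ consist of the switch for $p$ from Lemma~\ref{lem:switch}(2). Player $\bar p$ has no switch, so by the same lemma the words of length at least two won by $\bar p$ are closed under concatenation. Hence $\bar p$ wins every power of $uw$. Take $\lambda=\rho=uw$ and $z=(uw)^2$. Then $q=\bar p$ and (ii) holds for every $J$.
\end{proof}

\subsection{Hardness}

We reduce from the $\PSPACE$-complete problem QBF~\cite{SM}, which asks whether a formula
\[
\Phi=Q_1x_1\cdots Q_nx_n\,(D_1\wedge\dots\wedge D_m)
\]
is true. Here $m\geq1$ and each $D_j$ is a non-empty clause. The outline of the arena is that of the classical reduction to geography~\cite{Sch,LS}, which is also used in~\cite{Z}. We state it separately because we need it in both semantics.

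An arena is \emph{shaped by $\Phi$} if it has distinct vertices $v_1,\dots,v_{n+1}$, $d_1,\dots,d_m$, and $s_\ell$ for each literal $\ell$, possibly among others, that are connected as follows.
\begin{itemize}
\item The initial vertex is $v_1$. For $i\in[n]$, the vertex $v_i$ belongs to Eve if $Q_i=\exists$ and to Adam otherwise. It has exactly two outgoing edges, to $s_{x_i}$ and to $s_{\neg x_i}$.
\item For $\ell\in\{x_i,\neg x_i\}$, there is an edge from $s_\ell$ to $v_{i+1}$. Any other edge leaving $s_\ell$ is a \emph{deviation}.
\item The vertex $v_{n+1}$ belongs to Adam. Its outgoing edges are one edge to each $d_j$.
\item Each $d_j$ belongs to Eve. Its outgoing edges are one edge for each literal $\ell$ of $D_j$, called a \emph{probe for $\ell$}.
\end{itemize}

\begin{lemma}\label{lem:qbf}
Consider a loop game or a lasso game on an arena shaped by $\Phi$, and a player $q$. Suppose that the following hold in all plays in which no deviation has been taken so far.
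\begin{itemize}
\item[(a)] If a player deviates before $v_{n+1}$ is reached, the opponent wins from the resulting position.
\item[(b)] If Eve takes a probe for $\ell$, then $q$ wins from the resulting position if $s_\ell$ was visited before the probe, and $\bar q$ wins from it otherwise.
\end{itemize}
Then Eve wins the game if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
A play without deviations reaches $v_{n+1}$ and then some $d_j$ without repeating a vertex. It visits exactly one of $s_{x_i}$ and $s_{\neg x_i}$ for each $i$. If $q$ is Eve, declare the visited literals true. If $q$ is Adam, declare them false. In both cases the owner of $v_i$ chooses the value of $x_i$, and by (b) Eve wins after a probe for $\ell$ exactly when $\ell$ is true.

If $\Phi$ is true, Eve chooses her values so that all clauses are satisfied, and then probes a true literal. If $\Phi$ is false, Adam chooses his values so that some clause is falsified, and then moves to that clause. Neither strategy deviates before $v_{n+1}$, and both answer such a deviation by using (a).
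\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix $z$ and $\mathcal K$ as in Lemma~\ref{lem:choice}. They do not depend on the input. Given $\Phi$, apply the lemma with $J=n+2$ to obtain $\lambda$, $\rho$ and $q$. We build an arena shaped by $\Phi$ with the edges
\[
v_i\xrightarrow{\lambda}s_\ell\xrightarrow{\rho}v_{i+1}
\quad\text{for }\ell\in\{x_i,\neg x_i\},
\qquad
v_{n+1}\xrightarrow{z}d_j\quad\text{for }j\in[m].
\]
The rest depends on the case of Lemma~\ref{lem:choice}. Below, $x_i$ is the variable of the literal $\ell$.

In case (i), every probe for $\ell$ is labelled $z^i\lambda$ and leads to $s_\ell$. There are no deviations, and the owner of $s_\ell$ is irrelevant.

In case (ii), let $K$ be the switch for $\bar q$, let $\alpha$ be its key, and write $\lambda=\lambda'\alpha$. For each literal $\ell$ we add a separate copy $K_\ell$ of $K$, in which $s_\ell$ plays the role of $s$ and a new vertex $e_\ell$ plays the role of $e$. Thus $s_\ell$ belongs to $\bar q$, and its deviations are its outgoing edges in $K_\ell$. Every probe for $\ell$ is labelled $z^i\lambda'$ and leads to $e_\ell$; see Figure~\ref{fig:cell}.

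\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  nd/.style={circle,draw,minimum size=9mm,inner sep=0pt},
  arr/.style={->,>=stealth},auto,font=\small]
\node[nd] (v) at (0,0) {$v_i$};
\node[nd] (s) at (2.5,0.7) {$s_{x_i}$};
\node[nd] (sn) at (2.5,-0.9) {$s_{\neg x_i}$};
\node[nd] (w) at (5,0) {$v_{i+1}$};
\node[nd] (c) at (8.5,0) {$v_{n+1}$};
\node[nd] (d) at (8.5,2.5) {$d_j$};
\node[nd] (e) at (2.5,2.5) {$e_{x_i}$};
\draw[dotted,rounded corners] (1.75,0.1) rectangle (3.25,3.15);
\node at (1.2,2.8) {$K_{x_i}$};
\draw[arr] (v) to node {$\lambda$} (s);
\draw[arr] (v) to node[swap] {$\lambda$} (sn);
\draw[arr] (s) to node {$\rho$} (w);
\draw[arr] (sn) to node[swap] {$\rho$} (w);
\draw[arr,dashed] (w) to node {$z^{n-i}$} (c);
\draw[arr] (c) to node[swap] {$z$} (d);
\draw[arr] (d) to node[swap] {$z^i\lambda'$} (e);
\draw[arr,very thick] (e) to node {$\alpha$} (s);
\end{tikzpicture}
\caption{A probe for $x_i$ in case (ii). Only the key edge of $K_{x_i}$ is drawn, and $K_{\neg x_i}$ is omitted.}
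\label{fig:cell}
\end{figure}

The arena can be built in polynomial time. By Lemma~\ref{lem:qbf}, hardness follows from the next claim.

\begin{claim}
The loop game on this arena satisfies conditions (a) and (b) for the player $q$.
\end{claim}

\begin{claimproof}
Suppose that a play passes through $s_\ell$, continues without deviations, and returns to $s_\ell$ along a probe for $\ell$, followed in case (ii) by the key edge. Its loop is labelled
\begin{equation}\label{eq:loop}
\rho\cdot z^{n-i}\cdot z\cdot z^i\lambda=\rho\,z^{n+1}\lambda=(\rho\lambda)^J,
\end{equation}
so $q$ wins it.

\emph{Case (i).} Condition (a) is vacuous. If $s_\ell$ has been visited, a probe for $\ell$ closes the loop~\eqref{eq:loop}. Otherwise the token passes through $s_\ell$ and the play stops at $v_{i+1}$. The loop is then labelled $z^{n-i}\cdot z\cdot z^i\lambda\cdot\rho=z^J$, and $\bar q$ wins it. This proves (b).

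\emph{Case (ii).} The only edge that leaves $K_\ell$ is the edge from $s_\ell$ to $v_{i+1}$.

Suppose that $\bar q$ deviates at $s_\ell$ before $v_{n+1}$ is reached. No other vertex of $K_\ell$ was visited earlier. The token cannot leave $K_\ell$ any more, because a return to $s_\ell$ ends the play. From $s_\ell$ onwards, the play is therefore a play of the loop game on $K$ from $s$, with the same loop. Player $q$ wins that game, which proves (a).

Now let Eve take a probe for $\ell$. There has been no deviation, so no vertex of $K_\ell$ other than $s_\ell$ was visited before the probe. If $s_\ell$ was visited, then $q$, who owns $e_\ell$, takes the key edge and closes the loop~\eqref{eq:loop}. If it was not, then $\bar q$ follows a winning strategy for the loop game on $K$ from $e$. Since $\bar q$ owns $s_\ell$, the token stays in $K_\ell$, and $\bar q$ wins. This proves (b).
\end{claimproof}

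It remains to show that positional strategies do not suffice. Let $\phi=(x_1\vee\neg x_2)\wedge(\neg x_1\vee x_2)$. Eve wins the game built from $\forall x_1\exists x_2\,\phi$. A positional strategy of hers fixes the value of $x_2$ in advance. Adam defeats it by giving $x_1$ the other value, choosing the falsified clause, and using (a) and (b). Likewise, Adam wins the game built from $\exists x_1\forall x_2\,\phi$, but Eve defeats each of his positional strategies by giving $x_1$ the value it fixes for $x_2$.
\end{proof}

The last sentence of Theorem~\ref{thm:main} follows from the two parts and the discussion of reductions in Section~\ref{sec:prelim}.

\subsection{Payoff functions}

Let $\Pay:C^+\to\mathbb R\cup\{\pm\infty\}$. In the loop game with payoff $\Pay$, Eve maximises and Adam minimises the payoff of the word on the loop. Put $\Omega_x=\{w\mid\Pay(w)\geq x\}$.

\begin{corollary}\label{cor:payoff}
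If every $\Omega_x$ is almost closed, then both players have optimal positional strategies in all loop games with payoff $\Pay$. Otherwise this fails, and for some fixed $x$ it is $\PSPACE$-hard to decide whether the value of a game is at least $x$.
\end{corollary}

\begin{proof}
The value is at least $x$ exactly when Eve wins with objective $\Omega_x$, and an optimal strategy of the winner is winning for $\Omega_x$. So the second statement follows from Theorem~\ref{thm:main}(2). For the first, let $x$ be the value of a given game. A positional strategy of Eve that wins for $\Omega_x$ is optimal. Let $x'$ be the least payoff above $x$ among the finitely many loops of the arena. A positional strategy of Adam that wins for $\Omega_{x'}$ is optimal. If there is no such $x'$, all his strategies are optimal.
\end{proof}

This identifies the payoff functions that satisfy the hypothesis of the $2^n$ memory bound for lasso games in~\cite[Section~6]{Z}.

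\section{Regular and Commutative Objectives}\label{sec:regular}

For two classes of objectives the easy side of Theorem~\ref{thm:main} lies in $\PTIME$. An objective is \emph{commutative} if the winner of a word depends only on its \emph{Parikh vector}, which counts the occurrences of each letter.

\begin{theorem}\label{thm:regular}
Let $C$ be finite.
\begin{enumerate}
\item Let $\Omega\in\PTIME$ be commutative. Then $\Loop(\Omega)$ is in $\PTIME$ if $\Omega$ is almost closed, and is $\PSPACE$-complete otherwise.
\item Let $\Omega$ be regular. Then $\Loop(\Omega)$ is in $\PTIME$ if $\Omega$ agrees with a generalised parity objective on all words of length at least two, and is $\PSPACE$-complete otherwise.
\end{enumerate}
\end{theorem}

We first describe the closed regular objectives. The lemma below is a finite-word relative of the characterisation of parity by Colcombet and Niwi\'nski~\cite{CN}. \.Zyndul~\cite[Section~4.1]{Z} reaches the same conclusion from positional determinacy of lasso games, in place of regularity.

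\begin{lemma}\label{lem:parity}
A closed regular objective over a finite set $C$ is a generalised parity objective.
\end{lemma}

\begin{proof}
Fix a non-empty set $D\subseteq C$. Say that $w\in D^+$ is \emph{decisive for $p$} if $p$ wins $wx$ for all $x\in D^*$.

We first find a decisive word. Let $S$ be the image of $D^+$ in the finite syntactic semigroup of the objective. Choose an idempotent $f\in S$ for which $fSf$ is smallest. If $g\in fSf$ is idempotent, then $gSg\subseteq fSf$, so these sets are equal. Then $f\in gSg$ gives $gf=f$, and $g\in fSf$ gives $gf=g$. So $f$ is the only idempotent of $fSf$. Let $w\in D^+$ have image $f$, and let $x\in D^*$. The image of $wxw$ lies in the finite semigroup $fSf$, so some power $(wxw)^N$ has image $f$. By (C2), (C1) and the idempotence of $f$,
\[
\win(w)=\win\bigl((wxw)^N\bigr)=\win(wxw)=\win(wwx)=\win(wx).
\]
Thus $w$ is decisive for $p=\win(w)$.

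A shortest word decisive for $p$ is a single letter. Otherwise write it as $uu'$ with both factors non-empty. Neither factor is decisive for $p$, so $\bar p$ wins $ux$ and $u'x'$ for some $x,x'\in D^*$. Then $\bar p$ wins $xu$, hence $xuu'x'$, and hence $uu'x'x$, a contradiction. By (C1), it follows that $D$ contains a letter $c$ such that $p$ wins every word over $D$ in which $c$ occurs.

Start with $D=C$, remove this letter, and repeat. We obtain an enumeration $c_1,\dots,c_k$ of $C$ and players $p_1,\dots,p_k$ such that $p_i$ wins every word whose letter of least index is $c_i$. Put $h(c_i)=2(k-i)$ if $p_i$ is Eve, and $h(c_i)=2(k-i)+1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
\emph{Part 1.} By Theorem~\ref{thm:main}, we only need an algorithm for almost closed $\Omega$. Let $k=|C|$, and let the arena have $n$ vertices. Compute the sets $P_\exists$ and $P_\forall$ of Parikh vectors of the words of length between $2$ and $n$ that are won by Eve and by Adam. This takes at most $(n+1)^k$ membership tests. Consider the following system in the unknown $y\in\mathbb Q^C$:
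\[
y\cdot a\geq1\quad(a\in P_\exists),\qquad y\cdot b\leq-1\quad(b\in P_\forall).
\]
If it had no solution, Farkas' lemma would give non-negative integers $\mu_a,\nu_b$, not all zero, with $\sum_a\mu_a a=\sum_b\nu_b b$. All the vectors are non-negative and non-zero, so neither sum is empty. By concatenating the corresponding words we would get a word won by Eve and a word won by Adam with the same Parikh vector, which is impossible.

So the system has a solution. Apply Cramer's rule to the equations of a minimal face of the solution set and clear the denominator. This gives an integer solution with entries of absolute value at most $k!\,n^k$. As $k$ is fixed, exhaustive search finds one in polynomial time.

Give each self-loop weight $1$ if Eve wins its label, and weight $-1$ otherwise. Give every other edge labelled $c$ the weight $y_c$. A loop now has positive weight exactly when Eve wins it. The loop game with mean payoff has the same value as the infinite mean-payoff game~\cite{EM}. This value can be computed in time polynomial in the size of the arena and the largest absolute weight~\cite{ZP}. Eve wins if and only if it is positive.

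\emph{Part 2.} If $\Omega$ agrees with a generalised parity objective on words of length at least two, then it is commutative and almost closed, and part 1 applies. Conversely, suppose that $\Omega$ is almost closed. The closed objective $\Omega^\circ$ of Lemma~\ref{lem:repair} differs from $\Omega$ only on single letters, so it is regular. By Lemma~\ref{lem:parity} it is a generalised parity objective. Hence the remaining regular objectives are not almost closed, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Lasso Semantics}\label{sec:lasso}

We now evaluate the whole play, for objectives of the kind that arise from infinite games.

\begin{definition}[Periodic objective]
An objective is \emph{periodic} if it satisfies (C1) and $\win(w^j)=\win(w)$ for all $w\in C^+$ and $j\geq1$.
\end{definition}

For every prefix-independent $W\subseteq C^\omega$, the objective $\{w\mid w^\omega\in W\}$ is periodic. Closed objectives are periodic, and so are their Boolean combinations, such as multi-dimensional mean payoff. For $c\in C$ let $c^{-1}\Omega=\{w\in C^+\mid cw\in\Omega\}$.

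\begin{theorem}\label{thm:lasso}
Let $\Omega$ be a periodic objective over a finite set $C$. If $c^{-1}\Omega$ is a generalised parity objective for every $c\in C$, then $\Lasso(\Omega)$ is in $\PTIME$. Otherwise $\Lasso(\Omega)$ is $\PSPACE$-hard.
\end{theorem}

The next lemma isolates the idea of the mean-payoff reduction in~\cite[Section~3]{Z}: a probe that meets an unvisited vertex makes the play one edge longer.

\begin{lemma}\label{lem:letter}
Let $\Omega$ be any objective. Suppose we are given a formula $\Phi$ with $n$ variables, a word $y$, and a letter $c$ that occurs at least $2n+2$ times in $y$, such that $\win(y)\neq\win(yc)$. Then we can build in polynomial time a lasso game that Eve wins if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
Cutting $y$ at the second, fourth, \dots, $2n$-th occurrence of $c$, write
\[
y=\lambda_1c\,\lambda_2c\cdots\lambda_nc\,\mu\nu
\]
with all of $\lambda_1,\dots,\lambda_n,\mu,\nu$ non-empty. Take the arena shaped by $\Phi$ with edges $v_i\xrightarrow{\lambda_i}s_\ell\xrightarrow{c}v_{i+1}$ and $v_{n+1}\xrightarrow{\mu}d_j$, with probes $d_j\xrightarrow{\nu}s_\ell$, and without deviations. A play is labelled $y$ if the probed vertex was visited before, and $yc$ otherwise. Apply Lemma~\ref{lem:qbf} with $q=\win(y)$.
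\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Suppose that each $c^{-1}\Omega$ is a generalised parity objective, given by a map $h_c$. It suffices to find the winner after each possible first move $(v,c,v')$. If $v'=v$, the play is over. Otherwise apply $h_c$ to all labels and replace the outgoing edges of $v$ by one self-loop of priority $0$. A play that returns to $v$ now takes one more step, which does not change its largest priority. So the winner is that of the lasso parity game from $v'$. Such games are equivalent to weak parity games and can be solved in polynomial time~\cite[Section~4]{Z},~\cite{LT}.

Now suppose that some $c^{-1}\Omega$ is not a generalised parity objective. We distinguish two cases.

\emph{Two words $u,w$ with the same set of letters have different winners.} Given $\Phi$ with $n$ variables, let $N=2n+2$. The words $u^N$ and $w^N$ have different winners, whereas $u^Nw^N$ and $w^Nu^N$ have the same winner. Exchanging $u$ and $w$ if necessary, we have $\win(u^N)\neq\win(u^Nw^N)$. So there are consecutive prefixes $y$ and $yc'$ of $u^Nw^N$ that both start with $u^N$ and have different winners. They can be found with $O(n)$ membership tests. The letter $c'$ occurs in $w$, hence in $u$, and hence at least $N$ times in $y$. Lemma~\ref{lem:letter} applies.

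\emph{The winner depends only on the set of letters.} Then $c^{-1}\Omega$ is regular and satisfies (C1). By Lemma~\ref{lem:parity} it violates (C2). So there are $u,w\in C^+$ and a player $q$ who wins $cu$ and $cw$ but not $cuw$. Take the arena shaped by $\Phi$ with edges $v_i\xrightarrow{c}s_\ell\xrightarrow{c}v_{i+1}$ and $v_{n+1}\xrightarrow{c}d_j$, and with probes $d_j\xrightarrow{u}s_\ell$. Each $s_\ell$ belongs to $\bar q$ and has one deviation. It is labelled $w$ and leads to a new vertex whose only outgoing edge is a self-loop labelled $c$.

A deviation before $v_{n+1}$ yields a play with the letters of $cw$, which $q$ wins. A probe that meets a visited vertex ends a play with the letters of $cu$, which $q$ also wins. After a probe that meets an unvisited vertex, $\bar q$ deviates and wins a play with the letters of $cuw$. Lemma~\ref{lem:qbf} applies.
\end{proof}

\begin{corollary}\label{cor:closed}
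Let $\Omega$ be a closed objective over a finite set $C$. Then $\Lasso(\Omega)$ is in $\PTIME$ if $\Omega$ is a generalised parity objective, and is $\PSPACE$-hard otherwise.
\end{corollary}

\begin{proof}
If $\Omega$ is given by a map $h$, then $c^{-1}\Omega$ is given by $a\mapsto\max(h(a),h(c))$. Conversely, if all $c^{-1}\Omega$ are generalised parity objectives, then $\Omega$ is regular, and so it is one too by Lemma~\ref{lem:parity}. Now use Theorem~\ref{thm:lasso}.
\end{proof}

\section{Limits of the Classification}\label{sec:limits}

\subsection{The upper bound for closed objectives}

Parity and mean-payoff games are in $\NP\cap\coNP$ because their one-player versions are easy. Closure alone does not provide this. Recall that $\UP$ consists of the languages that have a polynomial-time verifier accepting at most one witness for each input.

\begin{proposition}\label{prop:UP}
For every $L\in\UP$ there is a closed objective $\Omega\in\PTIME$, over an infinite set of labels, such that $L$ many-one reduces to $\Loop(\Omega)$ in polynomial time. Hence, if all closed objectives in $\PTIME$ have their loop games in $\coNP$, then $\UP\subseteq\coNP$.
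\end{proposition}

\begin{proof}
We may assume that the witnesses for an input $x$ have length exactly $m\geq2$, where $m$ is a fixed polynomial in $|x|$. The labels are the triples $(x,i,b)$ with $i\in[m]$ and $b\in\{0,1\}$.

Given a word $w$, let $x$ be the largest input that occurs in it, in the length-lexicographic order. Let $N_i$ count the letters of $w$ of the form $(x,i,b)$. If $x$ has a witness $y$, let $F$ count the letters $(x,i,b)$ of $w$ with $b\neq y_i$, and put $t=N_1-2F$. If $x$ has no witness, put $t=0$. Eve wins $w$ if the vector
\[
\gamma(w)=(N_1-N_2,\ \dots,\ N_{m-1}-N_m,\ t)
\]
is lexicographically positive.

Condition (C1) is clear. If $u$ and $w$ have the same largest input, then $\gamma(uw)=\gamma(u)+\gamma(w)$. Otherwise $\gamma(uw)$ is $\gamma(u)$ or $\gamma(w)$. Both the positive and the non-positive vectors are closed under addition, so (C2) holds.

To test membership, we need the sign of $t$ only when all $N_i$ are equal. In that case $t>0$ implies that, for each $i$, a strict majority of the letters $(x,i,b)$ have $b=y_i$. So we form a string by majority vote and run the verifier on it. If the verifier rejects, then $t\leq0$. If it accepts, the string is the unique witness and we can compute $t$. Thus $\Omega\in\PTIME$.

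Given $x$, take a cycle of $m$ vertices, all belonging to Eve, whose $i$-th step consists of two parallel edges labelled $(x,i,0)$ and $(x,i,1)$. Every loop has $N_1=\dots=N_m=1$, and Eve wins it exactly when it spells a witness for $x$.
\end{proof}

\subsection{Arbitrary objectives in the lasso semantics}

In the loop semantics a single violation of (C1), or of (C2) on words of length at least two, can be copied into arenas of every size. In the lasso semantics a word can be used only for plays of its own length. This leaves room for Ladner's delayed diagonalisation~\cite{L}.

\begin{proposition}\label{prop:ladner}
If $\Sigma_2^p\neq\PSPACE$, then there is an objective $\Omega\in\PTIME$ over one letter such that $\Lasso(\Omega)$ is neither in $\Sigma_2^p$ nor $\PSPACE$-hard.
\end{proposition}

\begin{proof}
For a set $M$ of positive integers let $L_M=\Lasso(\{a^m\mid m\in M\})$. It is decidable with an oracle for $M$. If $M$ is finite, then $L_M\in\PTIME$, since the game tree needs to be searched only to a fixed depth. If $M$ differs from the set of even numbers in finitely many places, then $L_M$ is $\PSPACE$-hard under many-one reductions. This follows from Lemma~\ref{lem:letter} with $y=a^N$, where $N\geq2n+2$ exceeds all the exceptions.

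Enumerate the clocked $\Sigma_2^p$ machines and the clocked deterministic polynomial-time oracle machines. For $i\geq0$, requirement $R_{2i}$ says that the $i$-th machine of the first kind does not decide $L_M$. Requirement $R_{2i+1}$ says that the $i$-th machine of the second kind, with oracle $L_M$, does not decide QBF. The \emph{search} for $R_j$ goes through all inputs and halts when it finds one on which the machine errs. It consults $M$ by oracle queries written in unary, and it halts if and only if $R_j$ holds.

We define $M$ together with a function $r$. Let $r(1)=0$, and put $m$ into $M$ if both $m$ and $r(m)$ are even. To obtain $r(m+1)$, run the search for $R_{r(m)}$ for $m$ steps. This consults only $M\cap[m]$, which is already defined. Let $r(m+1)=r(m)+1$ if the search halts in this time, and $r(m+1)=r(m)$ otherwise. The value $r(m)$ is computable in time polynomial in $m$, so the objective is in $\PTIME$.

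Suppose that $r$ is eventually equal to $j$. Then the search for $R_j$ never halts, so $R_j$ fails. If $j$ is even, then $M$ differs finitely from the even numbers, and the $\PSPACE$-hard problem $L_M$ is in $\Sigma_2^p$. If $j$ is odd, then $M$ is finite, and QBF is in $\PTIME$. Both conclusions contradict $\Sigma_2^p\neq\PSPACE$. So $r$ is unbounded, and all requirements hold.
\end{proof}

\end{document}
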